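# Attainable efficiency bounds for bilinear functionals of a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janková and van de Geer derived a Cramér–Rao bound for functionals $\xi^T\Theta\zeta$ of a sparse precision matrix and attained it for single entries. We ask for which loadings $\xi,\zeta$ it can be attained. For graphs of degree $d$ with sufficiently many nodes, we find the minimax rate for each pair of loadings up to logarithmic factors, and up to constants when $\xi=\zeta$. Depending on the shapes of the loadings, the bound is attained, or beaten by a power of $n$, or missed by a power of $n$ by every estimator. For a loading spread evenly over $d/2$ nodes, the threshold for efficient estimation is $d\asymp(n/\log n)^{1/3}$. The de-sparsified nodewise Lasso already fails at $d\asymp n^{1/4}$, and we construct an estimator that reaches the threshold.

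## 1. Introduction

Inference for one edge of a large Gaussian graphical model is well understood. Suppose we have $n$ observations from $\mathcal N_p(0,\Theta^{-1})$, and each column of $\Theta$ has at most $d$ non-zero entries. The optimal rate for a single entry is then $n^{-1/2}+d\log p/n$ (Ren et al., 2015).

One is often interested in an aggregate instead, such as the total edge weight between two groups of variables. This leads to the functional
$$g(\Theta)=\xi^T\Theta\zeta ,$$
with known loading vectors $\xi,\zeta$. Janková and van de Geer (2018, Theorem 7) showed that a strongly asymptotically unbiased estimator of $g$ has variance at least $(\sigma^2-o(1))/n$, where
$$\sigma^2(\Theta)=(\xi^T\Theta\xi)(\zeta^T\Theta\zeta)+(\xi^T\Theta\zeta)^2 .$$
They assume that $d=o(\sqrt n/\log p)$ and that perturbations along the worst possible sub-direction
$$H=\Theta(\xi\zeta^T+\zeta\xi^T)\Theta$$
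stay in the model. Their matching estimator covers only coordinate vectors $\xi,\zeta$. For which other loadings is $\sigma^2/n$ the right answer, and what replaces it when it is not?

## 2. Our contributions

We give an explicit formula for the minimax rate in terms of the ordered entries of $\xi$ and $\zeta$. If the loadings are unit vectors spread evenly over $N_1\le N_2$ nodes, the rate is, up to logarithms,
$$\min\Big\{d\sqrt{\frac{N_1}{N_2\,n}},\ \ \frac1{\sqrt n}+\frac dn\min(\sqrt{N_1},d)\Big\}.$$
Where the term $n^{-1/2}$ determines the rate, we attain the constant $\sigma^2$. We also show that $\sigma^2$ remains a lower bound when sparsity of $H$ is replaced by a bound on its row sums.

For $\xi=\zeta$ we determine the rate up to constants, for loadings of arbitrary shape. This needs a new estimator, because the de-sparsified nodewise Lasso is suboptimal by a power of $n$.

The main tool for the lower bounds is an extension lemma. It transfers any risk bound over sparse precision matrices to certain dense ones.

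## 3. Relation to prior work

The operator norm rate of Cai, Liu and Zhou (2016) leads to a second-order term $d^2\log p/n$ for any loadings. Fan, Weng and Zhou (2019) estimate $\mu^T\Theta\mu$, with $\mu$ the unknown mean, when $\Theta\mu$ is sparse. For a loading with $N$ non-zero entries, their rate corresponds to a second-order term $Nd\log p/n$. We replace $\min(N,d)$ in these bounds by $\min(\sqrt N,d)$ and prove that this is optimal. Hong, Li and Pan (2026) also study quadratic forms of precision matrices with $p>n$. We know of no earlier lower bound in the sparse graphical model that tracks the shapes of the loadings.

For a sparse *vector*, general loadings were studied by Cai and Guo (2017) and Xie and Huang (2025, 2026). Van de Geer (2019) showed that the classical variance can be beaten in regression when the worst sub-direction is not sparse. These results correspond to the case where one of our loadings is a coordinate vector, and the term $d\sqrt{N_1}/n$ has no effect there.

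We borrow several techniques:

- The pilot is the estimator of Cai, Liu and Luo (2011), symmetrized in the manner of Yuan (2010). Cross-fitting goes back at least to Schick (1986).
- For $\xi=\zeta$ we combine weights of the type of Javanmard and Montanari (2014) with thresholded sums and Lepski's method, as in Collier et al. (2018).
- The extension lemma combines Lindeberg's replacement argument with moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999).

## 4. Organization of the paper

Section 6 contains the estimators and the main results, and Section 7 concludes. The proofs are in the supplement, Sections 8–11.

## 5. Notation

The loadings are unit vectors. We write $\xi_{(k)}$ for the $k$-th largest absolute entry of $\xi$, with $\xi_{(k)}=0$ for $k>p$. A vector is *flat* if its non-zero entries have equal absolute value. The union of the supports of $\xi$ and $\zeta$ is $V$, and $s=|V|$.

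For a matrix $M$, we denote by $M_j$ its $j$-th column, by $\|M\|_\infty$ its largest absolute entry and by $\|M\|_{1\to1}$ its largest absolute column sum. For symmetric $M$ the last norm dominates $\|M\|_{op}$. The map $\mathrm{soft}_t(y)=\mathrm{sign}(y)(|y|-t)_+$ acts coordinatewise. We put
$$L=\log n,\qquad \lambda=\sqrt{L/n},\qquad \nu_n=(pn)^{-2}.$$
"With high probability" (w.h.p.) means with probability $1-\mathcal O(\nu_n)$. Statements are for large $n$. Constants, including tuning constants, depend only on $\kappa,\kappa_0,\epsilon,A$ below.

## 6. Bilinear functionals in Gaussian graphical models

Let $\mathcal G(d,\kappa)$ be the set of symmetric matrices with at most $d$ non-zero entries per column and spectrum in $[1/\kappa,\kappa]$. Fix $1<\kappa_0<\kappa$, and let $\mathcal G=\mathcal G(d,\kappa)$ and $\mathcal G^\circ=\mathcal G(d/2,\kappa_0)$.

**(A1)** The $n\times p$ matrix $X$ has independent $\mathcal N(0,\Sigma)$ rows, and $\Theta=\Sigma^{-1}\in\mathcal G$.

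**(A2)** For fixed $\epsilon,A>0$, we have $n^\epsilon\le d\le n^{1/2-\epsilon}$ and $d\le p\le n^A$.

**(A3)** $p\ge n^\epsilon(sd)^2$.

Conditions (A1) and (A2) are assumed throughout. The minimax risk is
$$R(\xi,\zeta)=\inf_T\sup_{\Theta\in\mathcal G}\big(\mathbb E_\Theta(T-\xi^T\Theta\zeta)^2\big)^{1/2}.$$

### 6.1. Methodology

Take $n$ even and split the sample in half. From the first half we compute estimates $\hat u,\hat v$ of $\Theta\xi,\Theta\zeta$. Either is set to zero if it is undefined or has norm above $2\kappa$. With $\hat\Sigma'$ the sample covariance matrix of the second half, we form
$$\xi^T\hat v+\zeta^T\hat u-\hat u^T\hat\Sigma'\hat v. \tag{1}$$
The estimator $\hat g$ is the average of (1) and its counterpart with the halves exchanged.

To construct $\hat u$ and $\hat v$, we cut the first half into a bounded number of subsamples of size $\asymp n$, with sample covariance matrices $\hat\Sigma^{(0)},\hat\Sigma^{(1)},\dots$. Let $\hat\theta_j$ minimize $\|\theta\|_1$ subject to $\|\hat\Sigma^{(0)}\theta-e_j\|_\infty\le C\lambda$. The *pilot* $\tilde\Theta$ is a symmetric matrix minimizing
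$$\max_j\big(\|\tilde\Theta_j-\hat\theta_j\|_1+\sqrt d\,\|\tilde\Theta_j-\hat\theta_j\|_2\big).$$

**Lemma 1.** *W.h.p., $\Delta=\tilde\Theta-\Theta$ satisfies $\|\Delta\|_{1\to1}\lesssim d\lambda$ and $\max_j\|\Delta_j\|_2\lesssim\sqrt d\,\lambda$.*

The usual de-sparsified estimator uses the pilot for both loadings. We refine it for the denser one. With $\mu=C\lambda$ and $v_0=\tilde\Theta\zeta$, let
$$v_i=v_{i-1}+\tilde\Theta\,\mathrm{soft}_{(2i-1)\mu}\big(\zeta-\hat\Sigma^{(i)}v_{i-1}\big),\qquad i=1,\dots,\lceil1/\epsilon\rceil .$$

**Lemma 2.** *W.h.p., the last iterate $\hat v$ satisfies $\|\hat v-\Theta\zeta\|_2\lesssim d\lambda$ and $\|\Sigma\hat v-\zeta\|_\infty\lesssim\lambda$.*

**Lemma 3.** *Let $b_n\ge1/n$. Suppose that w.h.p.*
$$\|\hat u-\Theta\xi\|_2+\|\hat v-\Theta\zeta\|_2\lesssim d\lambda,\qquad |(\hat u-\Theta\xi)^T\Sigma(\hat v-\Theta\zeta)|\lesssim b_n .$$
*Then $\hat g$ has bias $\mathcal O(b_n)$ and, with $\hat\Sigma=X^TX/n$,*
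$$\hat g-g=-\xi^T\Theta(\hat\Sigma-\Sigma)\Theta\zeta+\mathrm{rem},\qquad (\mathbb E\,\mathrm{rem}^2)^{1/2}\lesssim b_n+d\lambda/\sqrt n .$$

We say that an estimator *attains the bound* if, uniformly over $\mathcal G$, its bias is $o(n^{-1/2})$ and its variance is $(\sigma^2+o(1))/n$. The leading term in Lemma 3 has variance $\sigma^2/n$. Hence $\hat g$ attains the bound, and is asymptotically normal, whenever $\sqrt n\,b_n\to0$.

### 6.2. Main results for two loadings

For $k\le l$, define
$$\phi(k,l)=\phi(l,k)=\min\Big\{d\sqrt{\frac{k}{ln}},\ \frac1{\sqrt n}+\frac dn\min(\sqrt k,d)\Big\},$$
and let
$$\psi(\xi,\zeta)=\max_{k,l}\ \sqrt{kl}\;\xi_{(k)}\zeta_{(l)}\,\phi(k,l).$$

**Theorem 1.** *For all loadings, $R(\xi,\zeta)\lesssim L^3\psi(\xi,\zeta)$. Under (A3), also $R(\xi,\zeta)\gtrsim L^{-7}\psi(\xi,\zeta)$.*

The next result concerns the constant. It does not need (A3).

**Theorem 2.** *(i) Let $\Theta_0\in\mathcal G^\circ$, and suppose its worst possible sub-direction satisfies $\|H\|_{1\to1}\le d/L^6$. Then every estimator $T$ satisfies*
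$$\sup_{\Theta\in\mathcal G:\ \|\Theta-\Theta_0\|_{1\to1}\le d/\sqrt n}n\,\mathbb E_\Theta(T-g(\Theta))^2\ \ge\ \sigma^2(\Theta_0)-o(1).$$

*(ii) Suppose that $d\min(\|\xi\|_1,d)=o(\sqrt n/L)$. Then $\hat g$, with $\hat u=\tilde\Theta\xi$ and $\hat v$ from Lemma 2, attains the bound for every $\zeta$.*

The function $\sqrt{kl}\,\phi(k,l)$ is non-decreasing in each argument. So for flat loadings on $N_1\le N_2$ nodes, $\psi=\phi(N_1,N_2)$. If moreover $\|\Theta_0\|_{1\to1}=\mathcal O(1)$, then $\|H\|_{1\to1}\lesssim\sqrt{N_2/N_1}$. This gives three regimes.

**Corollary 1.** *Assume (A3). Let $d\asymp n^\alpha$, and let the loadings be flat with support sizes of order $n^{\beta_1}$ and $n^{\beta_2}$, where $\beta_1\le\beta_2$.*

1. *If $\beta_2-\beta_1>2\alpha$, the minimax risk is smaller than $n^{-1/2}$ by a power of $n$.*
2. *If $\beta_2-\beta_1<2\alpha$ and $\alpha+\min(\beta_1/2,\alpha)<1/2$, the bound is attained. It cannot be improved around any $\Theta_0\in\mathcal G^\circ$ with $\|\Theta_0\|_{1\to1}=\mathcal O(1)$.*
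3. *If $\beta_2-\beta_1<2\alpha$ and $\alpha+\min(\beta_1/2,\alpha)>1/2$, the minimax risk is larger than $n^{-1/2}$ by a power of $n$.*

### 6.3. Main results for a single loading

For $\xi=\zeta$ we can identify the logarithms. Let
$$\rho(\xi)=\frac dn\sum_{l\ge1}w_l\,\xi_{(l)}^2,\qquad w_l=L+\min(d,\sqrt{lL})\,\log\Big(e+\frac{lL}{d^2}\Big).$$

**Theorem 3.** *For every $\xi$ there is an estimator $\hat u$ with $\|\hat u-\Theta\xi\|_2^2\lesssim\rho(\xi)$ w.h.p. With $\hat v=\hat u$, the estimator $\hat g$ has root mean squared error $\mathcal O(n^{-1/2}+\rho(\xi))$, and it attains the bound if $\sqrt n\rho(\xi)\to0$. Under (A3),*
$$R(\xi,\xi)\asymp n^{-1/2}+\rho(\xi).$$

For a flat loading on $N$ nodes, the second term is as follows.

| Support size | Order of $\rho(\xi)$ |
|---|---|
| $N\le L$ | $dL/n$ |
| $L\le N\le d^2/L$ | $d\sqrt{NL}/n$ |
| $N\ge d^2/L$ | $d^2\log(e+NL/d^2)/n$ |

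We compare this with the de-sparsified nodewise Lasso $\hat T=\hat\Theta+\hat\Theta^T-\hat\Theta^T\hat\Sigma\hat\Theta$ of Janková and van de Geer (2018).

**Proposition 1.** *Let the nodewise Lasso $\hat\Theta$ have tuning parameters $c_0\lambda$, with $c_0$ a sufficiently large constant. If $\xi$ is flat on $N\le d/2$ nodes, the maximal root mean squared error of $\xi^T\hat T\xi$ over $\mathcal G$ is at least of order $NdL/n$.*

Take $N=\lfloor d/2\rfloor$, so that at $\Theta=I$ the sub-direction $H$ stays in the model. The bound is attainable when $d\ll(n/L)^{1/3}$. Under (A3), no estimator has risk of order $n^{-1/2}$ when $d\gg(n/L)^{1/3}$. The de-sparsified nodewise Lasso loses the parametric rate as soon as $d\gg n^{1/4}/\sqrt L$.

### 6.4. Discussion of the conditions

The second-order term comes from neighbours that cannot be found. Let $\xi$ be flat on $N\le d^2$ nodes. An outside node with $\sqrt N$ edges of strength $n^{-1/2}$ into $V$ is undetectable among many candidates. It changes $\xi^T\Theta\xi$ by $1/n$ if the marginal law of $X_V$ is held fixed. The degree constraint allows about $d\sqrt N$ such nodes. The difficulty is that holding the marginal law fixed makes $\Theta$ dense on $V$, and this is what the extension lemma resolves.

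Condition (A3) provides the candidates. For a single entry it is essentially the condition $p\ge d^\nu$, $\nu>2$, of Ren et al. (2015). Some such condition is needed, since for $p\le n/2$ a multiple of $\xi^T\hat\Sigma^{-1}\zeta$ has the parametric rate for all loadings.

We ask for attainment uniformly over $\mathcal G$. A purely local requirement at $\Theta_0$ could be met by an estimator that uses $\Theta_0$ itself.

## 7. Conclusions

The sparsity needed for efficient estimation in a graphical model depends on the functional. For flat $\xi=\zeta$, the admissible degree decreases from about $n^{1/2}$ to about $n^{1/4}$ as the loading spreads out. For two flat loadings, the sparser one controls the second-order term, and a large imbalance between them permits rates faster than $n^{-1/2}$.

We have not determined the logarithmic factors when $\xi\ne\zeta$. Our minimax lower bounds also leave out loadings whose support is too large for (A3), although the upper bounds cover them.

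---

# Supplement

## 8. Preliminary inequalities

**(P1)** (Bernstein's inequality.) Let $\hat\Sigma$ be computed from $\asymp n$ observations. For polynomially many fixed pairs $x,y$, w.h.p. $|x^T(\hat\Sigma-\Sigma)y|\lesssim\lambda\|x\|_2\|y\|_2$ for all of them.

**(P2)** (Pisier, 1986.) If $y$ is Gaussian with covariance of bounded operator norm and $F$ is Lipschitz, then for $q\ge2$,
$$\|F(y)-\mathbb EF(y)\|_{L_q}\lesssim\sqrt q\,\big\|\,\|\nabla F(y)\|_2\big\|_{L_q}.$$

**(P3)** (Hoeffding, 1963, Theorem 4.) If $S$ is a uniform $r$-subset of an $N$-set, then
$$\mathbb E\exp\Big(\sum_{j\in S}v_j\Big)\le\Big(\frac1N\sum_je^{v_j}\Big)^r\le\exp\Big(\frac rN\sum_j(e^{v_j}-1)\Big).$$

**(P4)** If $\pi$ is a uniform permutation of $q$ elements and $u_{kl}\ge0$, then
$$\mathbb E\prod_k(1+u_{k\pi(k)})\le\exp\Big(\frac eq\sum_{k,l}u_{kl}\Big).$$
To see this, expand the product. Any $j$ prescribed values of $\pi$ have probability at most $(q-j)!/q!\le(e/q)^j$.

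We use throughout that $d\lambda\le n^{-\epsilon}\sqrt L$. Also $\psi\ge\xi_{(1)}\zeta_{(1)}n^{-1/2}\ge1/(p\sqrt n)$, so errors of order $\nu_n$ in a squared risk are negligible.

## 9. Proofs for Section 6.1: Methodology

**Proof of Lemma 1.** By (P1), w.h.p. every $\Theta_j$ is feasible and $\|\hat\Sigma^{(0)}-\Sigma\|_\infty\lesssim\lambda$. Minimality implies that $h=\hat\theta_j-\Theta_j$ satisfies $\|h\|_1\le2\sqrt d\|h\|_2$. Therefore
$$\|h\|_2^2\lesssim h^T\hat\Sigma^{(0)}h+\lambda\|h\|_1^2\lesssim\sqrt d\lambda\|h\|_2+d\lambda\|h\|_2^2 .$$
Hence $\|h\|_2\lesssim\sqrt d\lambda$ and $\|h\|_1\lesssim d\lambda$. Since $\Theta$ is a competitor in the symmetrization step, the triangle inequality gives the claim. ∎

**Proof of Lemma 2.** Let $\varrho_i=\zeta-\Sigma v_i$. We show by induction that $\|v_i-\Theta\zeta\|_2\lesssim d\lambda$ and
$$\varrho_i=a_i+b_i,\qquad\|a_i\|_\infty\le2i\mu,\qquad\|b_i\|_2\le(Cd\lambda)^{i+1}.$$
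For $i=0$, take $a_0=0$ and $b_0=-\Sigma\Delta\zeta$.

At step $i$, (P1) shows that $z=(\Sigma-\hat\Sigma^{(i)})v_{i-1}$ has $\|z\|_\infty\le\mu$. Thus $y=\mathrm{soft}_{(2i-1)\mu}(\varrho_{i-1}+z)$ satisfies $|y|\le|b_{i-1}|$ coordinatewise, and $\|\varrho_{i-1}-y\|_\infty\le2i\mu$. We have $v_i=v_{i-1}+\tilde\Theta y$ and $\varrho_i=(\varrho_{i-1}-y)-\Sigma\Delta y$, so we may take $b_i=-\Sigma\Delta y$. At the last step, $\|b_i\|_2\le\lambda$. ∎

**Proof of Lemma 3.** Put $u=\Theta\xi$, $v=\Theta\zeta$ and $E=\hat\Sigma'-\Sigma$. The error of (1) equals
$$-u^TEv-(\hat u-u)^T\Sigma(\hat v-v)-\big[\hat u^TE\hat v-u^TEv\big].$$
Given the first half, the bracket is centred, with standard deviation $\mathcal O\big((\|\hat u-u\|_2+\|\hat v-v\|_2)/\sqrt n\big)$. The exceptional event is negligible because $\hat u,\hat v$ are bounded. Now average over the two halves. ∎

## 10. Proofs for Section 6.2: Main results for two loadings

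### 10.1. Upper bounds

Take $\hat u=\tilde\Theta\xi$ and $\hat v$ from Lemma 2. Then $\|\hat u-\Theta\xi\|_1\lesssim d\lambda\|\xi\|_1$ and $\|\hat u-\Theta\xi\|_2\lesssim d\lambda$. By the Hölder and Cauchy–Schwarz inequalities, Lemma 3 applies with
$$b_n=d\lambda^2\min(\|\xi\|_1,d). \tag{2}$$
This proves Theorem 2(ii).

For Theorem 1, split each loading into the pieces carrying the ranks $[k,2k)$, for $k=1,2,4,\dots$. Consider a piece $x$ of $\xi$ and a piece $y$ of $\zeta$, with indices $k\le l$; the other case is symmetric.

The estimator $x^T\tilde\Theta y$, truncated to $[-\kappa,\kappa]$, has w.h.p. error at most
$$\|x\|_1\|\Delta\|_{1\to1}\|y\|_\infty\lesssim k\,\xi_{(k)}\zeta_{(l)}\,d\lambda .$$
By (2) and rescaling, the estimator $\hat g$ for the pair $x,y$ has risk at most of order
$$\sqrt{kl}\,\xi_{(k)}\zeta_{(l)}\big(n^{-1/2}+d\lambda^2\min(\sqrt k,d)\big).$$
The smaller of these two bounds is $\mathcal O(L\psi)$. We use the corresponding estimator and sum over the $\mathcal O(L^2)$ pairs. ∎

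### 10.2. Extension of risk bounds to dense matrices

For lower bounds we may assume $|T|\le\kappa$. Let $F(\Theta)=\mathbb E_\Theta(T-\xi^T\Theta\zeta)^2$ if the spectrum of $\Theta$ lies in $[1/(2\kappa),2\kappa]$, and $F(\Theta)=0$ otherwise. Put
$$\omega_n=\frac{d}{L^5\sqrt n}.$$

**Lemma 4.** *Let $W$ be a fixed symmetric matrix with non-negative entries and $\|W\|_{1\to1}\le\omega_n$. Let $(\Omega,G)$ be a random pair of symmetric matrices with $\Omega\in\mathcal G^\circ$ and $|G|\le W$ entrywise. Then there is a non-random symmetric $D$, vanishing wherever $W$ does, such that $\|D\|_{1\to1}\le d/\sqrt n$ and*
$$\mathbb EF(\Omega+G+D)\le\sup F(\Theta)+\nu_n .$$
*The supremum is over those $\Theta\in\mathcal G$ within $\|\cdot\|_{1\to1}$-distance $d/\sqrt n$ of a possible value of $\Omega$.*

**Proof.** Let $b=1/(4\sqrt n)$ and $K=\lceil C_1L\rceil$.

*Step 1: one entry.* Let $U$ be the uniform law on $[-b,b]$, and for $0\le\pi<1$ let $\mu_0=(1-\pi)\delta_0+\pi U$. Let $|c|\le\pi b/(C_0K^4)$. With $P_j$ the Legendre polynomials, define
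$$\alpha_j=\int\big[P_j((t+c)/b)-P_j(t/b)\big]\mu_0(dt),$$
$$\mu_c(dt)=\mu_0(dt)+\sum_{j=1}^K(2j+1)\alpha_jP_j(t/b)\,U(dt).$$
By Markov's inequality for polynomials and Chebyshev's growth bound, $|P_j'|\lesssim K^2$ on $[-1-K^{-2},1+K^{-2}]$. The sum above is therefore $\mathcal O(K^4|c|/b)$ on $[-b,b]$, which is at most $\pi$ for large $C_0$. So $\mu_c$ is a probability law on $[-b,b]$ with an atom of mass $1-\pi$ at zero. By orthogonality, it has the same first $K$ moments as $\mu_0$ shifted by $c$.

*Step 2: two random matrices.* For each off-diagonal pair $e$, let $\pi_e=\min(1,C_0K^4W_e/b)$. If $\pi_e<1$, draw $D_e\sim\mu_0$ and $S_e\sim\mu_{G_e}$ with $\pi=\pi_e$, independently over pairs given $(\Omega,G)$. On the remaining pairs and on the diagonal, put $D_e=0$ and $S_e=G_e$. Then $D$ is independent of $(\Omega,G)$.

We pass from $\Omega+S$ to $\Omega+G+D$ one pair at a time. Call $e$ active if $\pi_e=1$, or if the variable currently used at $e$ (either $S_e$ or $D_e$) is non-zero. At every stage, pairs are active independently with probabilities $\pi_e$, whose row sums are $\mathcal O(d/L)$. Outside an event of probability $pe^{-d}$, each node therefore has at most $d/2$ active pairs.

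In that case the current matrix is within distance $bd/2+\omega_n\le d/\sqrt n$ of $\Omega$. At the first stage this gives $\Omega+S\in\mathcal G$, and at the last stage $\|D\|_{1\to1}\le d/\sqrt n$.

*Step 3: one replacement.* Fix $e=\{j,k\}$ and condition on the other entries, assuming they obey the degree bound. Write the matrix as $\Theta'+zE$, where $E=e_je_k^T+e_ke_j^T$ and $z$ is the perturbation at $e$.

The density $f_z$ of the sample is holomorphic in $z$. Since $E$ has rank two and operator norm one, for complex $|z|\le n^{-1/2}$,
$$\int|f_z|=\left|\frac{\det(\Theta'+zE)}{\det(\Theta'+(\mathrm{Re}\,z)E)}\right|^{n/2}\le(1+4\kappa^2|z|^2)^{n/2}\le e^{2\kappa^2}.$$
Thus $z\mapsto F(\Theta'+zE)$ extends to a bounded holomorphic function on this disc. On $[-2b,2b]$ it is within $\mathcal O(2^{-K})$ of its Taylor polynomial of degree $K$. By Step 1, the replacement changes $\mathbb EF$ by $\mathcal O(2^{-K}+pe^{-d})$.

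Summing over pairs, with $C_1$ large, gives $\mathbb EF(\Omega+G+D)\le\sup F+o(\nu_n)$. Finally, fix a value of $D$ that obeys the norm bound and is no worse than the average over such values. ∎

**Lemma 5.** *If $G$ is symmetric, $\|G\|_F\lesssim n^{-1/2}$ and $\|G\|_{1\to1}\le\omega_n$, then $R^2+\nu_n\gtrsim(\xi^TG\zeta)^2$.*

**Proof.** Apply Lemma 4 to the uniform law on $\{(I,0),(I,G)\}$. The sample laws under $I+D$ and $I+D+G$ have Kullback–Leibler divergence $\mathcal O(n\|G\|_F^2)=\mathcal O(1)$. Le Cam's two-point bound gives the claim. ∎

**Proof of Theorem 2(i).** Apply Lemma 4 with $\Omega=\Theta_0$ and $G=tH/\sqrt n$, where $t$ has density proportional to $\cos^2(\pi t/2L)$ on $[-L,L]$. This density has Fisher information $\pi^2/L^2$.

In the model $\Theta_0+D+tH/\sqrt n$, the functional is affine in $t$ with slope $\xi^TH\zeta/\sqrt n=\sigma^2/\sqrt n$. Uniformly in $t$, the Fisher information of the sample is $\frac12\mathrm{tr}(\Theta_0^{-1}H\Theta_0^{-1}H)+o(1)=\sigma^2+o(1)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared slope divided by the sum of the two informations. This ratio is $(\sigma^2-o(1))/n$. ∎

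### 10.3. Hidden neighbours

A *component* is a pair $(\Xi_i,\Gamma_i)$. Here $\Xi_i\in\mathcal G(d/4,\sqrt{\kappa_0})$ is a fixed $q_i\times q_i$ matrix, and $\Gamma_i\in\mathbb R^{q_i\times V}$ is random with entries $\mathcal O(\lambda)$.

**Lemma 6.** *Assume (A3). Take independent components with $\sum_iq_i\lesssim sd$, and put $G=\sum_i\Gamma_i^T\Xi_i^{-1}\Gamma_i$. Suppose the following.*

*(a) There is a fixed symmetric $W$ on $V\times V$ with $\|W\|_{1\to1}\le\omega_n$ such that, with probability tending to one, $|G|\le W$ and the matrix stacking the $\Gamma_i$ has at most $d/4$ non-zero entries in each row and column.*

*(b) Let $M_i=\Gamma_i^T\Xi_i^{-1}\Gamma_i'$, with $\Gamma_i'$ an independent copy of $\Gamma_i$. Then $\|M_i\|_F\lesssim n^{-1/2}$, and $\mathbb E\exp(n\,\mathrm{tr}(\Sigma M_i))\le n^{\epsilon/2}$ for every covariance matrix $\Sigma$ on $V$ with $\|\Sigma\|_{1\to1}\le2$.*

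*(c) $P(|\xi^TG\zeta|\ge\delta)\ge1/4$.*

*Then $R^2+\nu_n\gtrsim\delta^2$.*

**Proof.** Place $P_0\asymp p/(sd)$ copies of each $\Xi_i$ on disjoint sets of coordinates outside $V$. Let $\Omega_0$ be block diagonal with these blocks, and the identity elsewhere. To obtain $\Omega_1$, choose one copy of each $\Xi_i$ uniformly and put $-\Gamma_i$ in the block joining it to $V$. On the event in (a), $\Omega_1\in\mathcal G^\circ$.

Apply Lemma 4 to the equal mixture of $(\Omega_0,0)$ and of $(\Omega_1,G)$ conditioned on that event. We obtain a fixed $D$ on $V\times V$ with
$$F(\Omega_0+D)+\mathbb EF(\Omega_1+G+D)\le2\sup_{\mathcal G}F+2\nu_n. \tag{3}$$

We first compare the two sample laws without the conditioning. In both matrices the Schur complement on $V$ is $I+D$. So both are positive definite, and under both the rows of $X_V$ have covariance $\Sigma=(I+D)^{-1}$, which satisfies $\|\Sigma\|_{1\to1}\le2$.

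Given $X_V$ and the parameter, all copies are independent, and the chosen copy of $\Xi_i$ has its mean shifted by $X_V\Gamma_i^T\Xi_i^{-1}$. After mixing, the conditional $\chi^2$-divergence for the copies of $\Xi_i$ is therefore
$$P_0^{-1}\big(\mathbb E_{\Gamma_i,\Gamma_i'}\exp\mathrm{tr}(X_VM_iX_V^T)-1\big).$$
Integrating the exponential over $X_V$ gives
$$\det\big(I-\Sigma(M_i+M_i^T)\big)^{-n/2}\le\exp\big(n\,\mathrm{tr}(\Sigma M_i)+Cn\|M_i\|_F^2\big).$$
The conditional Kullback–Leibler divergence is additive over $i$, and each term is at most the $\chi^2$-divergence. By (b) and (A3), the total is $\mathcal O((sd)^2n^{\epsilon/2}/p)=o(1)$. So the two laws are $o(1)$ apart in total variation, and this remains true after conditioning on (a).

Let $g_0=g(\Omega_0+D)$. Under the alternative the functional equals $g_0+\xi^TG\zeta$. Suppose the left side of (3) were below $\delta^2/100$. Then the event $|T-g_0|\ge\delta/2$ would have probability at most $0.04$ under the null, and at least $0.21-o(1)$ under the alternative. This contradicts the total variation bound. ∎

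### 10.4. Proof of the lower bound in Theorem 1

*Step 1: reduction to flat vectors.* Call a flat unit vector supported in $V$ *regular* if its support size $N$ is a power of four, and on its support $|\xi_j|\le\xi_{(\lceil N/4\rceil)}$ and $|\zeta_j|\le\zeta_{(\lceil N/4\rceil)}$. Define
$$Q(x,y)=(\xi^Tx)(\zeta^Ty)+(\xi^Ty)(\zeta^Tx).$$

Let $(k,l)$ attain the maximum in $\psi$. From the top $k$ coordinates of $\xi$, delete the top $\lfloor k/4\rfloor$ coordinates of each loading. The rest supports a regular $x$ with the signs of $\xi$ and support size $N_x\asymp k$. Construct $y$ from $\zeta$ and $l$ in the same way. Then $z=(\xi^Tx)(\zeta^Ty)$ satisfies $z\,\phi(N_x,N_y)\gtrsim\psi$.

If $|Q(x,y)|<z/2$, then $|Q(x,x)Q(y,y)|=4z|Q(x,y)-z|\ge2z^2$. Moreover, $\phi(N_x,N_y)$ is at most both $\phi(N_x,N_x)$ and $\phi(N_y,N_y)$. In either case, after relabelling, we have regular vectors $x,y$, possibly equal, with support sizes $N_1\le N_2$ and
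$$|Q(x,y)|\,\phi(N_1,N_2)\gtrsim\psi. \tag{4}$$

We have $\phi(N_1,N_2)\le\phi_1+\phi_2$, where
$$\phi_1=\min\Big\{d\sqrt{\tfrac{N_1}{N_2n}},\ \tfrac1{\sqrt n}\Big\},\qquad\phi_2=\min\Big\{d\sqrt{\tfrac{N_1}{N_2n}},\ \tfrac dn\min(\sqrt{N_1},d)\Big\}.$$
If $\phi_1\ge\phi_2$, Lemma 5 with $G=\phi_1(xy^T+yx^T)/(2L^5)$ finishes the proof. From now on assume $\phi_2>\phi_1$.

*Step 2: groups and cells.* Let $d_0\in[d/16,d/8]$ be a power of two, and put
$$r=\min(\sqrt{N_1},d_0),\quad J=\frac{N_1}{r^2},\quad N=\frac{N_2}J,\quad r'=\min(\sqrt N,d_0),\quad q=\frac N{r'^2}.$$
These are integers, and $r\le r'$. Split the support of $x$ into $J$ groups of size $r^2$. Split the support of $y$ into $J$ groups of size $N$, each consisting of $q$ cells of size $r'^2$. The $x$-groups are matched with the $y$-groups in a way chosen in Step 5. Put
$$m_0=d_0r/2,\qquad a=n^{-1/2},\qquad a'=L^{-7}\max(n,N)^{-1/2}.$$
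Then $m_0aa'\asymp L^{-7}\phi_2$.

*Step 3: the components.* Take a rooted tree with $q$ leaves, all at depth $h=\lceil2A/\epsilon\rceil$, and at most $d/10$ children per node. Let $n_v$ be the number of leaves descending from $v$, with $n_v=1$ at a leaf. For independent standard normal $\varepsilon_v$ and a small constant $\theta$, define
$$Z_v=\varepsilon_v+\theta\sum_{w\text{ child of }v}\sqrt{n_w/n_v}\,Z_w .$$
The coefficient matrix has orthogonal rows and operator norm $\theta$. In the precision matrix $\Xi$ of $Z$, a node is joined only to its parent, children and siblings. Hence $\Xi\in\mathcal G(d/4,\sqrt{\kappa_0})$. The leaves are independent with unit variance, and each has covariance $\theta^h/\sqrt q$ with the root.

For each matched pair of groups we take $m_0$ independent components $(\Xi,\Gamma)$, with the following rows.

- The root row $\gamma_0$ equals $a\,\mathrm{sign}(x)$ on a uniform $r$-subset of the $x$-group.
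- The leaves are assigned to the cells of the $y$-group by a uniform permutation. The row $\gamma_k$ of leaf $k$ equals $a'\,\mathrm{sign}(y)$ on a uniform $r'$-subset of its cell.
- All other entries are zero.

All these choices are independent. The total size is $\mathcal O(Jm_0q)=\mathcal O(sd)$. With $\bar\gamma=\sum_{k\ge1}\gamma_k$, a component contributes to $G$ the matrix
$$(\Xi^{-1})_{00}\,\gamma_0\gamma_0^T+\sum_{k\ge1}\gamma_k\gamma_k^T+\frac{\theta^h}{\sqrt q}\big(\gamma_0\bar\gamma^T+\bar\gamma\gamma_0^T\big). \tag{5}$$

*Step 4: conditions (a) and (b).* A coordinate is used on average at most $m_0/r+m_0/r'\le d/8$ times, so Chernoff's bound gives the degree condition.

For the three terms of (5), the expected numbers of components contributing to a given off-diagonal entry are at most $d/r$, $d/r'$ and $d/r'$. The last bound also covers the diagonal of the third term. These bounds exceed one, so with probability tending to one no count exceeds $CL$ times its bound. The first two terms add $\mathcal O(d/n)$ to the diagonal. A row has $\mathcal O(r^2)$, $\mathcal O(r'^2)$ and $\mathcal O(N)$ possible positions for the three terms. This yields an envelope $W$ with
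$$\|W\|_{1\to1}\lesssim Ld\big(ra^2+r'a'^2+aa'\sqrt N\big)\lesssim\frac{Ld^2}n+\frac d{L^6\sqrt n}=o(\omega_n).$$

The Schatten 4-norm of $\Gamma$ is at most $a\sqrt r+a'N^{1/4}\le2n^{-1/4}$. Hence $\|M\|_F\lesssim n^{-1/2}$.

The quantity $n\,\mathrm{tr}(\Sigma M)$ is the sum of a root–root term, two root–leaf terms and a leaf–leaf term. By Hölder's inequality, it suffices to bound the exponential moment of four times each. We replace $\Sigma$ and the rows by their absolute values.

In each of the first three terms, condition on one root row. What remains is a sum of weights $v_j=\mathcal O(1)$, with $\sum_jv_j=\mathcal O(r)$, over independent subsets with sampling fraction at most $1/r$. By (P3) the exponential moment is bounded.

In the leaf–leaf term, condition on $\Gamma'$, whose leaf supports we call $S_k'$, and on the permutation $\pi$ used for $\Gamma$. Then (P3) gives the bound $\prod_k\exp(C\beta_{k\pi(k)})$, where
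$$\beta_{kc}=\frac1{r'}\sum_{j'\in S_k'}\ \sum_{j\in\text{cell }c}|\Sigma_{jj'}|,\qquad\sum_c\beta_{kc}\le2 .$$
By (P4), its expectation over $\pi$ is bounded. This proves (b).

*Step 5: condition (c).* Let $Y$ be the contribution of the third terms of (5) to $\xi^TG\zeta$. For matched groups $B,B'$ we have $\mathbb E\gamma_0=a\sqrt J\,x_B$ and $\mathbb E\bar\gamma=a'\sqrt{Jq}\,y_{B'}$. Therefore
$$\mathbb EY=\theta^hm_0aa'J\sum_{(B,B')}Q(x_B,y_{B'}).$$
The average of this over all matchings is $\theta^hm_0aa'Q(x,y)$. We fix a matching for which $|\mathbb EY|\ge\theta^hm_0aa'|Q(x,y)|$.

The variable $Y$ is a sum of $Jm_0$ independent terms. By regularity, the definition of $\psi$ and (4), each is bounded by
$$\frac{aa'}J\sqrt{N_1N_2}\,\big(\xi_{(\lceil N_1/4\rceil)}\zeta_{(\lceil N_2/4\rceil)}+\zeta_{(\lceil N_1/4\rceil)}\xi_{(\lceil N_2/4\rceil)}\big)\lesssim\frac{aa'}J|Q(x,y)| .$$
Since $m_0\to\infty$, Chebyshev's inequality gives $|Y|\ge\delta:=|\mathbb EY|/2$ with probability tending to one. By (4), $\delta\gtrsim L^{-7}\psi$.

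Changing the sign of all root rows changes the sign of $Y$. It leaves the rest of $\xi^TG\zeta$, and Step 4, unchanged. So (c) holds for one of the two signs, and Lemma 6 completes the proof. ∎

## 11. Proofs for Section 6.3: Main results for a single loading

Order the coordinates so that $|\xi_l|=\xi_{(l)}$. Let $B_0=\{1,\dots,\lceil L\rceil\}$. For $j\ge1$, let $N_j=2^{j-1}\lceil L\rceil$ and $B_j=\{l\le p:N_j<l\le2N_j\}$, and put
$$r_j=\min(d,\sqrt{N_jL}),\qquad\ell_j=\log(e+N_jL/d^2).$$
Then $w_l\asymp L$ on $B_0$ and $w_l\asymp r_j\ell_j$ on $B_j$.

### 11.1. The upper bound in Theorem 3

We shall add up many thresholded entries of a de-sparsified matrix. Each entry has a small bias, and the next lemma keeps these biases from accumulating.

**Lemma 7.** *There are functions $f_t$, $t\ge1$, with $\sup_y|f_t(y)-y|\lesssim t$ and the following property. Let $y\in\mathbb R^N$, $N\le p$, be Gaussian with covariance of bounded operator norm. Suppose its means and variances are within $n^{-\epsilon/2}$ of $0$ and $1$. Then for $|c_l|\le1$, outside an event of any prescribed polynomially small probability,*
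$$\Big|\sum_lc_lf_t(y_l)\Big|\lesssim\sqrt{NL}\,e^{-t^2/C}+L/t+1 .$$

**Proof.** Let $K=\lceil2A/\epsilon\rceil$ and $Z\sim\mathcal N(0,1)$. Choose smooth compactly supported $\chi_0,\dots,\chi_{2K}$ with $\mathbb E\chi_i(Z)Z^j=\delta_{ij}$ for $0\le j\le2K$. Suitable polynomials times a fixed bump function will do. Define
$$f_t=\mathrm{soft}_t-\sum_i\mathbb E[Z^i\mathrm{soft}_t(Z)]\,\chi_i .$$
The coefficients are $\mathcal O(e^{-t^2/4})$, and $f_t(Z)$ is orthogonal to polynomials of degree at most $2K$. So the derivatives of $(m,\varsigma)\mapsto\mathbb Ef_t(m+\varsigma Z)$ of orders $0,\dots,K$ vanish at $(0,1)$. Those of order $K+1$ are bounded near $(0,1)$, uniformly in $t$. Hence $|\mathbb Ef_t(y_l)|\lesssim1/p$, and the sum has mean $\mathcal O(1)$.

Next, $|f_t'(y)|\le(2/t)|\mathrm{soft}_{t/2}(y)|+Ce^{-t^2/4}$. The function $\|\mathrm{soft}_{t/2}(y)\|_2$ is 1-Lipschitz and has mean $\mathcal O(\sqrt Ne^{-t^2/C})$. Applying (P2) to it, and then to the sum, bounds the $L_q$-norm of the centred sum by $\mathcal O(\sqrt{qN}e^{-t^2/C}+q/t)$. Take $q\asymp L$ and use Markov's inequality. ∎

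Let $X$ and $\hat\Sigma$ now refer to a subsample of size $n'\asymp n$, independent of the pilot. Put $\tilde T=2\tilde\Theta-\tilde\Theta\hat\Sigma\tilde\Theta$. Then
$$\tilde T-\Theta=-\Delta\Sigma\Delta-\tilde\Theta(\hat\Sigma-\Sigma)\tilde\Theta,\qquad\|\Delta\Sigma\Delta\|_\infty\lesssim d\lambda^2. \tag{6}$$
We estimate each $U_{kj}=\sum_{l\in B_j}\xi_l\Theta_{lk}$ and set $\hat u_k=\sum_j\hat U_{kj}$. Let $S_{kj}=\{l\in B_j:\Theta_{lk}\ne0\}$, $s_{kj}=|S_{kj}|$ and $x_j=\max_{l\in B_j}|\xi_l|$. All bounds below hold w.h.p., simultaneously over the indices.

*Step 1: the first block.* Apply (P1) to a $1/2$-net of the unit sphere of $\mathbb R^{B_0}$, which has polynomial size. With (6), this gives $\|(\tilde T-\Theta)_{B_0,k}\|_2\le C\lambda$.

Let $\theta$ minimize $\sum_{l\in B_0}|\xi_l\theta_l|$ subject to $\|\theta-\tilde T_{B_0,k}\|_2\le C\lambda$, and put $\hat U_{k0}=\xi_{B_0}^T\theta$. By minimality, the error is at most
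$$2\sum_{l\in S_{k0}}|\xi_l||\theta_l-\Theta_{lk}|\lesssim\lambda\|\xi_{S_{k0}}\|_2 .$$
Each $l$ lies in at most $d$ of the sets $S_{k0}$. So the squared errors sum to $\mathcal O(d\lambda^2\|\xi_{B_0}\|_2^2)=\mathcal O(\rho)$.

*Step 2: a linear estimate.* Fix $k$ and $j\ge1$, and write $x=\xi_{B_j}$, padded with zeros. Let $a\in\mathbb R^{n'}$ have minimal norm subject to $\|X_{-k}^Ta-x_{-k}\|_\infty\le C\lambda\|x\|_2$. By (P1), the vector $X_{-k}(\Sigma_{-k,-k})^{-1}x_{-k}/n'$ is feasible, so $\|a\|_2\lesssim\|x\|_2/\sqrt n$.

Let $\theta$ be $\tilde\Theta_k$ with its $k$-th entry replaced by $\tilde T_{kk}$. The estimate $\hat U^*=(x-X^Ta)^T\theta$ has error
$$(x-X^Ta)^T(\theta-\Theta_k)-a^TX\Theta_k .$$
In the first term, the coordinates other than $k$ contribute $\mathcal O(d\lambda^2\|x\|_2)$. Coordinate $k$ contributes $\mathcal O(\lambda\|x\|_2)$, since $|\tilde T_{kk}-\Theta_{kk}|\lesssim\lambda$. In the second term, $X\Theta_k\sim\mathcal N(0,\Theta_{kk}I)$ is independent of $X_{-k}$, and hence of $a$. Thus
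$$|\hat U^*-U_{kj}|\le Cx_j\sqrt{N_jL/n}. \tag{7}$$

*Step 3: thresholded estimates.* Let $\sigma_l^2=\tilde\Theta_{kk}\tilde\Theta_{ll}/n'$. For $m=1,\dots,d$, put
$$t_m^2=C_1\Big(\log\big(e+N_jL/m^2\big)+\frac Lm\Big),\qquad\hat U^m=\sum_{l\in B_j}\xi_l\,\sigma_l\,f_{t_m}(\tilde T_{lk}/\sigma_l).$$
We claim that
$$|\hat U^m-U_{kj}|\le Cx_j\,mt_m/\sqrt n\qquad\text{whenever }m\ge s_{kj}. \tag{8}$$
By (6) and (P1), the indices in $S_{kj}$ contribute an error $\mathcal O\big(x_j(mt_m/\sqrt n+md\lambda^2+\sqrt m\lambda)\big)$. This is of the claimed order, since $t_m^2\ge L/m$.

For the other indices, condition on the pilot and on $X\tilde\Theta_k$. Put $\Pi=\tilde\Theta\Sigma\tilde\Theta$ and $\eta=\|X\tilde\Theta_k\|_2^2/(n'\Pi_{kk})=1+\mathcal O(\lambda)$. The variables $\tilde T_{lk}$ are then jointly Gaussian, with means and covariances
$$\Theta_{lk}-(\Delta\Sigma\Delta)_{lk}-(\eta-1)\Pi_{lk},\qquad\eta\,(\Pi_{kk}\Pi_{ll'}-\Pi_{lk}\Pi_{l'k})/n'.$$
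Here $\|\Pi-\Theta\|_\infty\lesssim\sqrt d\lambda$ and $\|\Pi\|_{op}\lesssim1$. So when $\Theta_{lk}=0$, the variable $\tilde T_{lk}/\sigma_l$ has mean $\mathcal O(\sqrt n\,d\lambda^2)$ and variance $1+\mathcal O(\sqrt d\lambda)$. Lemma 7 applies, and for large $C_1$ its bound is $\mathcal O(mt_m)$. This proves (8).

*Step 4: selection.* Let $I^*$ and $I_m$ be the intervals centred at $\hat U^*$ and $\hat U^m$ with the radii in (7) and (8), and let $I_0=\{0\}$. Take the least $\hat m\ge0$ for which $I^*\cap\bigcap_{m=\hat m}^dI_m$ is non-empty, and let $\hat U_{kj}$ be the midpoint of this set.

Since $\hat m\le s_{kj}$, both $\hat U_{kj}$ and $U_{kj}$ lie in $I^*\cap I_{s_{kj}}$. For $1\le m\le r_j$ we have $\log(e+N_jL/m^2)\lesssim\ell_j(r_j/m)^{2/3}$. If $s_{kj}>r_j$, then $r_j=\sqrt{N_jL}$ and we use (7). In all cases,
$$|\hat U_{kj}-U_{kj}|\lesssim\frac{x_j}{\sqrt n}\Big(\sqrt{s_{kj}L}+r_j\sqrt{\ell_j}\,\alpha_{kj}\Big),\qquad\alpha_{kj}=\min\{1,(s_{kj}/r_j)^{2/3}\}. \tag{9}$$

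*Step 5: summation.* Put $\bar\rho=d\sum_{j\ge1}x_j^2N_jr_j\ell_j$. Comparing $x_j$ with the entries of rank in $(N_j/2,N_j]$ shows that $\bar\rho\lesssim n\rho$. By symmetry of $\Theta$, we have $\sum_ks_{kj}\le N_jd$.

For the first term of (9), the Minkowski and Cauchy–Schwarz inequalities give
$$\sum_k\Big(\sum_jx_j\sqrt{s_{kj}L}\Big)^2\le dL\Big(\sum_jx_j\sqrt{N_j}\Big)^2\le\bar\rho\,L\sum_j\frac1{r_j}\lesssim\bar\rho .$$
The last step uses $\sum_j1/r_j\lesssim1/L+L/d$.

For the second term, let $M_j=N_jd/r_j$. Both $\sum_k\alpha_{kj}^{3/2}$ and $\sum_k\alpha_{kj}^3$ are at most $M_j$, and $M_{j+1}\ge\sqrt2M_j$. By Hölder's inequality, for $i\le j$,
$$\sum_k\alpha_{ki}\alpha_{kj}\le M_i^{2/3}M_j^{1/3}\le2^{-(j-i)/12}\sqrt{M_iM_j}.$$
Consequently
$$\sum_k\Big(\sum_jx_jr_j\sqrt{\ell_j}\,\alpha_{kj}\Big)^2\lesssim\sum_jx_j^2r_j^2\ell_jM_j=\bar\rho .$$

We conclude that $\|\hat u-\Theta\xi\|_2^2\lesssim\rho$. Since $\rho\lesssim d^2\lambda^2$, Lemma 3 applies with $b_n=\rho$ and gives the claims on $\hat g$. ∎

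### 11.2. The lower bound in Theorem 3

*The term $n^{-1/2}$.* Entries of $\xi$ below $1/(2\sqrt p)$ in absolute value carry at most a quarter of its squared norm. The others fall into $\mathcal O(1)$ ranges, in each of which the absolute values differ by a factor of at most $n^{\epsilon/2}$. The restriction $x$ of $\xi$ to one of these ranges has $\|x\|_2\gtrsim1$ and $\|x\|_1\|x\|_\infty\le n^{\epsilon/2}$. Apply Lemma 5 with $G=xx^T/\sqrt n$.

*The term $\rho$.* We use Lemma 6 with one-node components, so that $\Xi=1$. To a cell of size $N'$ with parameters $(r,\tau)$ we attach $\lfloor N'd/(8r)\rfloor$ components. Each has a single row $\gamma$, equal to $\sqrt{\tau/n}\,\mathrm{sign}(\xi)$ on a uniform $r$-subset of the cell and zero elsewhere. For a small constant $c$, the cells are as follows.

- Each $l\in B_0\cap V$ is a cell, with $r=1$ and $\tau=cL$.
- For each $j\ge1$ with $\xi_{(2N_j)}>0$, we cover at least half of $B_j$ by disjoint cells of size $N'=\min(N_j,\lfloor d^2n^{\epsilon/2}\rfloor)$. We take $r=\lfloor cr_j\rfloor$ and $\tau=c\log(e+N'L/d^2)$. By (A2), $\tau\asymp\ell_j$.

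A coordinate is used on average at most $d/8$ times, and a pair within a cell at most $dr/N'$ times. Chernoff's bound gives (a), with an envelope whose row sums are of order
$$\frac\tau n(N'L+dr)\lesssim\frac{L^2d^2n^{\epsilon/2}}n=o(\omega_n).$$

For (b), we have $\|M\|_F=r\tau/n\le n^{-1/2}$. For a singleton cell, $n\,\mathrm{tr}(\Sigma M)\le2cL$. For the other cells, condition on the support $S'$ of $\gamma'$ and put $v_l=\tau\sum_{l'\in S'}|\Sigma_{ll'}|$. Then $v_l\le2\tau$ and $\sum_lv_l\le2\tau r$. By convexity and (P3),
$$\log\mathbb Ee^{n\,\mathrm{tr}(\Sigma M)}\le\frac{r^2e^{2\tau}}{N'}\le\frac{c^2\min(d^2,N'L)}{N'}\Big(e+\frac{N'L}{d^2}\Big)\le4c^2L .$$
So (b) holds for small $c$.

Finally, for every realization,
$$\xi^TG\xi=\sum(\gamma^T\xi)^2\gtrsim\frac dn\Big(L\|\xi_{B_0}\|_2^2+\sum_{j\ge1}N_jr_j\ell_j\,\xi_{(2N_j)}^2\Big).$$
Up to constants, the first term dominates the contribution of $B_0\cup B_1$ to $\rho$, and the $j$-th summand dominates that of $B_{j+1}$. Thus (c) holds with $\delta\asymp\rho$. ∎

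### 11.3. Proof of Proposition 1

We may take $\xi=\mathbf 1_B/\sqrt N$. Let $B'$ be a set of $\lfloor d/2\rfloor$ nodes disjoint from $B$, and consider
$$\Sigma_0=I,\qquad\Sigma_1=I+\lambda(\mathbf 1_B\mathbf 1_{B'}^T+\mathbf 1_{B'}\mathbf 1_B^T).$$
Both inverses lie in $\mathcal G$. The functional takes the values $1$ and $(1-N|B'|\lambda^2)^{-1}$, which differ by order $NdL/n$.

Under either law, with probability tending to one, all off-diagonal entries of $\hat\Sigma$ are below $c_0\lambda$ in absolute value. By the Karush–Kuhn–Tucker conditions, every nodewise regression then returns zero, so $\hat\Theta=\mathrm{diag}(1/\hat\Sigma_{jj})$. On this event $\xi^T\hat T\xi$ equals a fixed function of $X_B$. Since $X_B$ has the same law in both cases, under one of them the error is at least half the difference with probability at least $1/2-o(1)$. ∎
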